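\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\gch}{\gamma_{\mathrm{ch}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Constrained Learning with One Constraint and with Many:\\
Sharp Comparison of Realization Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lagrangian dual of a constrained learning problem optimizes over mixtures of
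predictors, so it is as faithful as single predictors are able to realize the risks of
mixtures. Let $\gamma_m$ be the worst-case error of this realization for a given
hypothesis class, over problems with $m$ constraints and bounded Lipschitz losses. It
vanishes for universal RKHSs under nonatomic marginals, and known bounds on it require
the class to be a product or to be close to a decomposable one. We ask whether
$\gamma_1$ alone limits $\gamma_m$. It does, for \emph{every} class: if
$\gamma_1\le\eps$, then
\[
\gamma_m\;\lesssim\;\min\bigl\{m^2\,\eps\log(1/\eps),\ (\eps\log (m+1))^{1/3}\bigr\}.
\]
The only single constraint that needs testing is a cap on the distance to a reference
predictor. Both rates in $\eps$ are optimal. The logarithm is necessary already for two
constraints, and the cube root is attained, up to an absolute constant, by Lipschitz
functions on an interval for all $m\ge1/\eps$. For the factor $m^2$ we prove a lower
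bound of order $m$, and leave the exact power open.
\end{abstract}

\section{Introduction}\label{sec:intro}

Requirements of fairness, robustness or stability are commonly imposed on a learning
system as constraints on expected losses, and the resulting problem is commonly solved
through its Lagrangian dual \cite{Agarwal,Chamon,Goh}. Without convexity, the dual solves
a relaxation in which the learner may randomize over predictors. What is lost depends on
whether one predictor can do what a mixture does.

Rahimi, Pougkakiotis and Kalogerias \cite{RPK} study this issue over a universal
reproducing kernel Hilbert space. Such a space is dense in a decomposable one, so that a
mixture can be imitated by splicing its components, and the duality gap is zero for any
number of constraints \cite{KP}. They point out that the smaller classes on which one can
generalize are not decomposable, and they introduce a closure--realization gap to measure
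how far averaged risk vectors are from realized ones.

Once decomposability is gone, the number of constraints starts to matter. This suggests
a question. \emph{If a class nearly realizes mixtures in all problems with one constraint,
must it nearly realize them in problems with many, and at what price?} Nonconvex
optimization gives no reason to expect so. Quadratic programs have no duality gap with
one strictly feasible constraint and can have one with two \cite{PT}. Nor is there an
evident induction on the constraints, since the predictor that repairs the second may
undo the first. We show that for learning problems the answer is nevertheless yes, with
no assumption on the class, and we find the price.

\medskip\noindent\textbf{Our approach: spending the one constraint on locality.}
The mean distance to a fixed predictor, known in applications as \emph{churn}
\cite{Fard,Goh}, is itself an expected loss. A class with a small one-constraint gap
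therefore allows a short step from any of its members, in the direction of any mixture.
A sequence of short steps has small fluctuations in every risk at once. Each step also
incurs the one-constraint error, and balancing the two effects gives a cube root.

\medskip\noindent\textbf{From a cube root to a logarithm.}
With few constraints one can do much better by cancelling the fluctuations exactly. We
maintain a mixture with the desired risks and shrink the mean distance between its
components. Short steps spread the mixture over more directions than the constraints can
observe. A reweighting in the unobserved directions then shrinks it by a fixed factor.
The error is paid a bounded number of times at each scale, which gives the logarithm.

\medskip\noindent Our contributions are the following.
\begin{enumerate}[itemsep=2pt]
\item \textbf{A nearly linear comparison for arbitrary classes.} A one-constraint gap of
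$\eps$ implies an $m$-constraint gap of $O(m^2\eps\log(1/\eps))$
(Theorem~\ref{thm:main}(i)).
\item \textbf{A comparison for exponentially many constraints.} It also implies a gap of
at most $4(\eps\log(m+1))^{1/3}$ (Theorem~\ref{thm:main}(ii)).
\item \textbf{Optimality of both rates.} We construct binary classifiers for which the
gap is of order at least $m\eps\log(1/\eps)$. In particular, a second constraint can
multiply the gap by an unbounded factor. The cube root is attained by Lipschitz
functions (Theorem~\ref{thm:main}(iii)--(iv)).
\end{enumerate}

\subsection{Related work and scope}

\paragraph{Decomposability and approximation.}
Zero duality gaps for decomposable classes go back to Lyapunov's theorem and its use in
purification \cite{DWW}. The extension to densely decomposable classes is in
\cite{KP,KP2}. For a parametric class, the bounds of \cite{Chamon,Elenter,BC} depend on
its distance to a class for which duality is exact. Derandomization by hashing
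\cite{CNG} returns a classifier that need not belong to the original class. Our bounds
involve no ambient class, and the predictor they produce belongs to the given one.

\paragraph{Shapley--Folkman bounds.}
For separable problems, the gap is at most the sum of the $m+1$ largest nonconvexities
of the summands \cite{Starr,AE}; see \cite{KCA} for refinements. This is the closest
quantitative precedent. It requires the class to be a product, and
Theorem~\ref{thm:main}(i) can be read as a substitute that requires no product
structure. Part~(iii) shows that a bound of the form $C(m)\gamma_1$ is false in that
generality.

\paragraph{Borrowed ideas.}
Part~(ii) combines Frank--Wolfe steps \cite{FW} with the exponential potential of
oblivious rounding \cite{Young}. Concentration through short exchanges is the principle
of swap rounding in matroids \cite{CVZ}, and a passage from one functional to finitely
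many occurs in Shvydkoy's lemma on the Daugavet property \cite{Shv}. The reweighting in
part~(i) is modeled on the loss of diversity in a Wright--Fisher population, with a
dimension count of the kind used in discrepancy theory \cite{LM}. The use of a fresh
independent coordinate for each new function in Appendix~\ref{app:log} is in the spirit
of Bourgain and Rosenthal \cite{BR}.

\paragraph{Outline.}
Section~\ref{sec:setting} defines the gaps and relates them to duality.
Section~\ref{sec:main} states the theorem, and Section~\ref{sec:proofs} proves the upper
bounds. The two extremal instances are in the appendices.

\section{Problem Setting and the Realization Gap of a Class}\label{sec:setting}

Fix a probability space $(\X,\M)$ and a nonempty class $\F$ of measurable functions
$\X\to\R$. A \emph{mixture} is a finitely supported probability measure $\pi$ on $\F$.
Functions on $\F$ are extended to mixtures by averaging, separately in each argument.

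\subsection{Normalized Risks and Churn}

Let $\W$ be the set of \emph{normalized risks} $W(f)=\int w(f(x),x)\,d\M(x)$, where $w$ is
bounded, measurable, and satisfies
\[
|w(u,x)-w(v,x)|\le\min\{|u-v|,1\}\qquad\text{for all }u,v,x .
\]
The set $\W$ is convex and is closed under negation and under adding constants. Define
the \emph{churn} pseudometric
\[
\rho(f,g)\triangleq\int\min\{|f-g|,1\}\,d\M .
\]
For binary classifiers it is the probability of disagreement. We have
$|W(f)-W(g)|\le\rho(f,g)\le1$ for all $W\in\W$. By the triangle inequality,
$\rho(\cdot,g)\in\W$, and hence $\rho(\cdot,\pi)\in\W$ for every mixture $\pi$.

The problems of interest are
\begin{equation}\label{eq:csl}
P^\star\triangleq\inf_{f\in\F}\mathcal R_0(f)\quad\text{subject to}\quad
\mathcal R_i(f)\le0,\quad i=1,\dots,m, \tag{CSL}
\end{equation}
with dual value
$D^\star\triangleq\sup_{\mu\ge0}\inf_{f\in\F}\{\mathcal R_0(f)+\sum_i\mu_i\mathcal R_i(f)\}$.
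The problem has \emph{scale} $B$ if $\mathcal R_i/B\in\W$ for all $i$. It has
\emph{margin} $\xi>0$ if some $f^{\mathrm{sl}}\in\F$ satisfies
$\mathcal R_i(f^{\mathrm{sl}})\le-\xi$ for all $i\ge1$.

This covers the risks $\E_{\mathcal D_i}\ell_i(f(X),Y)$ of \cite{RPK}. If the losses are
$L$-Lipschitz and bounded by $M$, and the feature marginals have densities at most $b$
relative to $\M$, conditioning on $X$ gives scale $b\max\{L,2M\}$. Conversely, when
$\X\subseteq\R^d$, every normalized risk has that form, with the label taken to be a
Borel encoding of the feature.

\subsection{Realization Gaps and Duality}

\begin{definition}[Realization gaps]\label{def:gap}
For $m\ge1$, the \emph{$m$-constraint realization gap} of $\F$ is
\[
\gamma_m(\F)\triangleq\sup_{W_0,\dots,W_m\in\W}\ \sup_{\pi}\ \inf_{f\in\F}\
\max_{0\le i\le m}\bigl[W_i(f)-W_i(\pi)\bigr].
\]
The \emph{churn gap} $\gch(\F)$ is the same quantity with $m=1$ and with $W_1$ restricted
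to the risks $\rho(\cdot,g)$, $g\in\F$.
\end{definition}

Thus $0\le\gch\le\gamma_1\le\gamma_2\le\dots\le1$. The closure--realization gap of
\cite{RPK} concerns one problem and admits only its exact Lagrangian minimizers.
Definition~\ref{def:gap} admits every predictor, charges it for its excess objective,
and takes the worst problem. This makes it the index of the class that governs duality.

\begin{proposition}[Realization gaps and duality gaps]\label{prop:dual}
\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=1pt,topsep=2pt]
\item If \eqref{eq:csl} has scale $B$ and margin $\xi>B\gamma_m$, then
$P^\star-D^\star\le B\gamma_m(1+B/\xi)$.
\item If $0<\gamma<\gamma_m$, some strictly feasible problem of scale $1$ with at most
$m$ constraints has $P^\star-D^\star\ge\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The problem over mixtures is convex, strictly feasible, and has the same dual
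function, so its value is $D^\star$. Take a feasible mixture $\pi$ and
$\gamma\in(\gamma_m,\xi/B)$, and put $\theta=B\gamma/\xi$. The mixture
$(1-\theta)\pi+\theta\delta_{f^{\mathrm{sl}}}$ has constraint risks at most $-B\gamma$ and
objective at most $\mathcal R_0(\pi)+\theta B$. Realizing it within $B\gamma$ gives
$P^\star\le\mathcal R_0(\pi)+\theta B+B\gamma$. Now optimize over $\pi$ and $\gamma$.

(ii) Choose $W_0,\dots,W_m$ and $\pi$ witnessing $\gamma_m>\gamma$. For a nonempty index
set $S$ let $v(S)=\inf_f\max_{i\in S}[W_i(f)-W_i(\pi)]$, and take $S$ minimal with
$v(S)>\gamma$. Singletons have $v\le0$, so $|S|\ge2$. Fix $j\in S$ and
$\gamma'\in(\gamma,v(S))$, and minimize $W_j$ subject to $W_i\le W_i(\pi)+\gamma'$ for
$i\in S\setminus\{j\}$. This problem is strictly feasible by minimality of $S$. It has
$D^\star\le W_j(\pi)$ and $P^\star\ge W_j(\pi)+\gamma'$.
\end{proof}

\section{Comparison of Realization Gaps over Arbitrary Classes}\label{sec:main}

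\subsection{Main Theorem}

\begin{theorem}[One constraint against many]\label{thm:main}
Let $\F$ be any class on any probability space, and let $\eps\in(0,1]$ satisfy
$\gch(\F)\le\eps$. Then, for every $m\ge1$:
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=2pt,topsep=2pt]
\item \textbf{Few constraints.}
$\gamma_m(\F)\le10^4(m+4)^2\,\eps\,\bigl(5+\log(1/\eps)\bigr)$.
\item \textbf{Many constraints.}
$\gamma_m(\F)\le4\bigl(\eps\log(m+1)\bigr)^{1/3}$.
\end{enumerate}
Conversely, there are absolute constants $c,\eps_0>0$ such that the following hold on
$[0,1]$ with Lebesgue measure, for every $\eps\in(0,\eps_0]$.
\begin{enumerate}[label=\textnormal{(\roman*)},start=3,itemsep=2pt,topsep=2pt]
\item \textbf{The logarithm is necessary.} For $2\le m\le\eps^{-1/3}$, some class of
binary classifiers has $\gamma_1\le\eps$ and $\gamma_m\ge c\,m\,\eps\log(1/\eps)$.
\item \textbf{The cube root is necessary.} The class of $(12/\eps)$-Lipschitz functions
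$[0,1]\to[0,1]$ has $\gamma_1\le\eps$ and $\gamma_m\ge c\min\{1,(\eps\log m)^{1/3}\}$ for
every $m\ge1/\eps$.
\end{enumerate}
\end{theorem}

The proof is assembled in Section~\ref{sec:assembly}.

\begin{remark}[What is determined]
Let $\Gamma_m(\eps)$ be the supremum of $\gamma_m(\F)$ over all classes with
$\gamma_1(\F)\le\eps$. As $\eps\to0$,
\[
\Gamma_m(\eps)\asymp_m\eps\log(1/\eps)\quad\text{for each fixed }m\ge2,
\qquad
\Gamma_m(\eps)\asymp\min\{1,(\eps\log m)^{1/3}\}\quad\text{for }m\ge1/\eps ,
\]
with absolute constants in the second relation. The proof of (i) bounds
$|W_i(f)-W_i(\pi)|$, so it applies to equality constraints as well.
\end{remark}

\subsection{Consequences for Growing Classes}

The learner of \cite{RPK} works in a class that grows with the sample size. For any
such sequence, the theorem says how many constraints the dual can carry.

\begin{corollary}[Number of admissible constraints]\label{cor:growth}
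Suppose $\gch(\F_n)\le\eps_n$ and $\eps_n\log(m_n+1)\to0$. Then, for fixed $B$ and $\xi$,
the duality gap over $\F_n$ tends to zero uniformly over all problems with $m_n$
constraints, scale $B$ and margin $\xi$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}(ii) with Proposition~\ref{prop:dual}(i).
\end{proof}

The growth condition cannot be weakened (Remark~\ref{rem:margin}). In the limiting case
$\gch(\F)=0$, every strictly feasible problem over $\F$ has zero duality gap.

\section{Proofs}\label{sec:proofs}

Throughout this section $\gch(\F)<\eps\le1$. The case of equality follows by continuity
of the bounds in $\eps$, both being trivial at $\eps=1$. We first obtain short steps, then
use them to shrink a mixture, and finally assemble the theorem.

\subsection{A Churn-Related Lemma}

We use the following minimax theorem \cite{Fan}. Let $X$ be a compact convex subset of a
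Hausdorff topological vector space and let $Y$ be convex. If $\phi(x,y)$ is affine in
each variable and continuous in $x$, then $\inf_y\sup_x\phi=\sup_x\inf_y\phi$.

\begin{lemma}[Short steps]\label{lem:step}
Let $g\in\F$, let $\pi$ be a mixture, and let $t\in[0,1]$. Put
\[
\sigma=(1-t)\delta_g+t\pi,\qquad N=\{f\in\F:\rho(f,g)\le t\rho(g,\pi)+\eps\}.
\]
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=1pt,topsep=2pt]
\item For every $W\in\W$ there is $f\in N$ with $W(f)\le W(\sigma)+\eps$.
\item There is a mixture $P_g$ supported on $N$ with $|W(P_g)-W(\sigma)|\le\eps$ for all
$W\in\W$ simultaneously.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\eps'\in(\gch,\eps)$. Since $\rho(\sigma,g)=t\rho(g,\pi)$, the definition of $\gch$
applied to $\sigma$ gives (i), even with $\eps'$ in place of $\eps$.

For (ii), let $X$ be the set of families $(w_q)_{q\in\mathbb Q}$ in $L_2(\M)$ such that
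$w_0=0$ and $|w_q-w_{q'}|\le\min\{|q-q'|,1\}$ a.e. It is convex, and it is compact in the
product of the weak topologies. Each family extends by continuity in $q$ to the integrand
of some $W\in\W$, and each $W\in\W$ arises in this way up to an additive constant.

For fixed $f$, the map $(w_q)\mapsto W(f)$ is affine. It is continuous if $f$ takes
finitely many rational values. Such functions are $\rho$-dense, so in general the map is
a uniform limit of continuous maps. Letting $P$ range over mixtures on $N$, the minimax
theorem gives
\[
\inf_P\sup_W\,[W(P)-W(\sigma)]=\sup_W\inf_P\,[W(P)-W(\sigma)]\le\eps'<\eps .
\]
Since $\W=-\W$, this proves (ii).
\end{proof}

\subsection{Impurity-Related Lemmata}

The \emph{impurity} of a mixture is $V(\pi)\triangleq\rho(\pi,\pi)$, the mean distance
between two independent draws. Some $f$ in the support has $\rho(f,\pi)\le V(\pi)$, and
this $f$ satisfies
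\begin{equation}\label{eq:pure}
|W(f)-W(\pi)|\le V(\pi)\qquad\text{for all }W\in\W .
\end{equation}
It therefore suffices to reduce the impurity while nearly preserving the given risks.

\begin{lemma}[Spreading a mixture]\label{lem:spread}
Let $0<t\le1/4$ and suppose $V\triangleq V(\pi)\ge\eps/t^2$. There is a mixture $\pi'$
such that $|V(\pi')-V|\le2tV$ and, for all $W\in\W$,
\[
|W(\pi')-W(\pi)|\le\eps/t,\qquad \Var_{f\sim\pi'}W(f)\le20\,tV^2 .
\]
\end{lemma}

\begin{proof}
Draw $f_0\sim\pi$, and given $f_k$ draw $f_{k+1}\sim P_{f_k}$, using
Lemma~\ref{lem:step}(ii) with the fixed $\pi$ and $t$. The law of each $f_k$ is finitely
supported. Let $W\in\W$ be centered, meaning $W(\pi)=0$, and put $X_k=W(f_k)$. Then
\begin{equation}\label{eq:chain}
\bigl|\E[X_{k+1}\mid f_k]-(1-t)X_k\bigr|\le\eps,\qquad
|X_{k+1}-X_k|\le t\rho(f_k,\pi)+\eps .
\end{equation}
Since $\E X_0=0$, induction gives $|\E X_k|\le\eps/t$ for all $k$.

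Let $S_k\le1$ be the supremum of $\E X_k^2$ over centered $W$. The risk
$W^*=\rho(\cdot,\pi)-V$ is centered, and $\eps\le tV$. Hence
\[
(t\rho(f_k,\pi)+\eps)^2\le t^2\bigl(2V+|W^*(f_k)|\bigr)^2\le8t^2V^2+2t^2W^*(f_k)^2 .
\]
By \eqref{eq:chain}, this bounds the conditional variance of $X_{k+1}$. The square of its
conditional mean is at most $((1-t)|X_k|+\eps)^2\le(1-t)X_k^2+\eps^2/t$, by convexity. As
$\eps^2/t\le t^2V^2$ and $2t^2\le t/2$, we obtain
\[
S_{k+1}\le(1-t/2)S_k+9t^2V^2 .
\]
Thus $\limsup_kS_k\le18tV^2$. Let $\pi'$ be the law of $f_k$ for some $k$ with
$S_k\le20tV^2$. Applying the bound on means to the risks $\rho(\cdot,\pi)$ and
$\rho(\cdot,\pi')$ gives $|V(\pi')-V|\le2\eps/t\le2tV$.
\end{proof}

The next lemma changes only the weights of a mixture, and incurs no error.

\begin{lemma}[Shrinking a spread mixture]\label{lem:shrink}
Let $W_0,\dots,W_m\in\W$ and $r=m+4$. Suppose that $V\triangleq V(\pi)>0$ and that
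$\Var_\pi W\le V^2/(8r)$ for all $W\in\W$. Then there is a mixture $\pi'$ with
\[
W_i(\pi')=W_i(\pi)\quad(0\le i\le m),\qquad V(\pi')\le\Bigl(1-\frac1{32r}\Bigr)V .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a Gram matrix.} Write $\pi=\sum_aq_a\delta_{f_a}$. Define
$\Phi(f)\in L_2(\M\otimes ds)$ by
\[
\Phi(f)(x,s)=2^{-1/2}\,\mathbf 1\{f(x)\le s\le f(x)+1\},
\]
so that $\|\Phi(f)-\Phi(g)\|^2=\rho(f,g)$. Put
$Y_a=(2/V)^{1/2}(\Phi(f_a)-\Phi(\pi))$. Then $\sum_aq_aY_a=0$ and
\[
G_{ab}\triangleq\langle Y_a,Y_b\rangle
=-\frac{\rho(f_a,f_b)-\rho(f_a,\pi)-\rho(\pi,f_b)+V}{V}.
\]
The numerator is obtained by centering $\rho(f_a,f_b)-\rho(f_a,\pi)$ in the index $a$,
which does not increase its mean square. Also $G_{aa}=2\rho(f_a,\pi)/V-1$. The variance
hypothesis, applied to $\rho(f_a,\cdot)$ and to $\rho(\cdot,\pi)$, therefore gives
\begin{equation}\label{eq:moments}
\sum_{a,b}q_aq_bG_{ab}^2\le\frac1{8r},\qquad\sum_aq_aG_{aa}=1,\qquad
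\sum_aq_aG_{aa}^2\le1+\frac{4}{8r}\le2 .
\end{equation}

\emph{Step 2: an extremal reweighting.} Let $\Pi$ be the polytope of vectors $p\ge0$ that
agree with $q$ on the $r$ linear forms
\[
\sum_ap_a,\qquad\sum_ap_aG_{aa},\qquad\sum_ap_aG_{aa}^2,\qquad
\sum_ap_aW_i(f_a)\quad(0\le i\le m).
\]
Consider the quadratic forms $F_1(p)=\sum_{a,b}p_ap_bG_{ab}$ and
$F_2(p)=\sum_{a,b}p_ap_bG_{ab}^2$. Let $p$ minimize $F=F_2/4-F_1$ over $\Pi$.

Let $Z$ be the space of vectors $z$ for which $u=(\sqrt{p_a}\,z_a)_a$ is annihilated by
the $r$ forms. It has codimension at most $r$. For such $u$ and small $s$, both
$p\pm su$ lie in $\Pi$, so
\[
2s^2F(u)=F(p+su)+F(p-su)-2F(p)\ge0 .
\]
In other words, $z^\top A_1z\le\frac14z^\top A_2z$ on $Z$, where
$A_1=(\sqrt{p_ap_b}\,G_{ab})$ and $A_2=(\sqrt{p_ap_b}\,G_{ab}^2)$. Both matrices are
positive semidefinite, the second by the Schur product theorem. By \eqref{eq:moments},
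$\tr A_1=1$ and $\tr A_2\le2$.

Let $P_Z$ be the orthogonal projection onto $Z$. Summing over an orthonormal basis of $Z$
gives $\tr(P_ZA_1)\le\frac14\tr A_2\le\frac12$. By Cauchy--Schwarz for the Frobenius norm,
\[
\tfrac12\le\tr\bigl((I-P_Z)A_1\bigr)\le\sqrt r\,\|A_1\|_F=\sqrt{rF_2(p)} .
\]
Hence $F_2(p)\ge1/(4r)$.

\emph{Step 3: the gain.} Since $F_1(q)=0$, minimality and \eqref{eq:moments} give
$F(p)\le F(q)\le1/(32r)$. Therefore $F_1(p)=F_2(p)/4-F(p)\ge1/(32r)$. The mixture
$\pi'=\sum_ap_a\delta_{f_a}$ has the required risks, and
\[
V(\pi')=\frac V2\sum_{a,b}p_ap_b\|Y_a-Y_b\|^2=V\bigl(1-F_1(p)\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of the Main Results}\label{sec:assembly}

Fix $W_0,\dots,W_m\in\W$ and a mixture $\pi$.

\medskip\noindent\emph{Part (i).}
Let $r=m+4$ and $t=1/(200r)$. Starting from $\pi$, repeat the following round as long as
the current impurity $V$ is at least $\eps/t^2$.

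First apply Lemma~\ref{lem:spread}. The resulting mixture has impurity
$V'\in[(1-2t)V,(1+2t)V]$, and every normalized risk has variance at most
$V^2/(10r)\le V'^2/(8r)$ under it. Then apply Lemma~\ref{lem:shrink}. The round changes
each $W_i$ by at most $\eps/t=200r\eps$, and it multiplies the impurity by at most
\[
\Bigl(1+\frac1{100r}\Bigr)\Bigl(1-\frac1{32r}\Bigr)\le1-\frac1{50r}.
\]
The initial impurity is at most $1$, so there are at most $1+50r\log(1/\eps)$ rounds.
Applying \eqref{eq:pure} to the last mixture gives $f\in\F$ with
\[
\max_i|W_i(f)-W_i(\pi)|\le200r\eps\bigl(1+50r\log(1/\eps)\bigr)+(200r)^2\eps
\le10^4r^2\eps\bigl(5+\log(1/\eps)\bigr).
\]

\medskip\noindent\emph{Part (ii).}
Subtract constants so that $W_i(\pi)=0$, and let $\lambda=\log(m+1)$. If $2\lambda\eps>1$
the claimed bound exceeds $1$, so assume $2\lambda\eps\le1$. Set
\[
t=\Bigl(\frac{\eps^2}{2\lambda}\Bigr)^{1/3}\in[\eps,1],\qquad
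\beta=\Bigl(\frac{\lambda}{2t}\Bigr)^{1/2},\qquad
\Psi(f)=\frac1\beta\log\sum_{i=0}^me^{\beta W_i(f)} .
\]
Then $\Psi\ge\max_iW_i\ge-1$. Given $g\in\F$, let $p$ be the probability vector with
$p_i\propto e^{\beta W_i(g)}$, and let $W=\sum_ip_iW_i\in\W$. The difference
$\Psi(g)-W(g)$ is the entropy of $p$ divided by $\beta$, so it is at most $\lambda/\beta$.

Lemma~\ref{lem:step}(i) gives $f$ with $\rho(f,g)\le2t$ and $W(f)\le(1-t)W(g)+\eps$. The
increments $\Delta_i=W_i(f)-W_i(g)$ lie in $[-2t,2t]$. By Hoeffding's lemma,
\[
\Psi(f)-\Psi(g)=\frac1\beta\log\sum_ip_ie^{\beta\Delta_i}
\le W(f)-W(g)+2\beta t^2
\le-t\Psi(g)+\frac{t\lambda}\beta+\eps+2\beta t^2 .
\]
Thus $\inf\Psi\le(1-t)\Psi(g)+t\lambda/\beta+\eps+2\beta t^2$ for every $g$. Taking the
infimum over $g$ and rearranging,
\[
\inf_\F\Psi\le\frac\lambda\beta+2\beta t+\frac\eps t=3(2\lambda\eps)^{1/3}
\le4(\lambda\eps)^{1/3}.
\]

\medskip\noindent\emph{Parts (iii) and (iv)} are proved in Appendices~\ref{app:log}
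and~\ref{app:cube}.\qed

\section{Conclusion}

How faithfully the dual represents a problem with many constraints is controlled by
problems with a single churn constraint. This holds for every hypothesis class, because
the distance between predictors is itself a risk. The worst-case cost of passing to a
fixed number of constraints is a logarithmic factor, and the cost of passing to very many
is a cube root.

\medskip\noindent\textbf{Limitations}
\begin{enumerate}[itemsep=2pt]
\item \emph{The power of $m$ is not determined.} Parts (i) and (iii) differ by a factor
of order $m$. We also do not have matching bounds for $\eps^{-1/3}<m<1/\eps$.
\item \emph{The gaps are worst-case population quantities.} A particular problem can
have a much smaller gap. The predictors we obtain need not be exact Lagrangian
minimizers, so the theorem does not replace the recovery condition used in \cite{RPK} to
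analyze dual ERM.
\item \emph{The logarithmic instance is built for the purpose.} We do not know a class
in common use for which $\gamma_2/\gamma_1$ is unbounded.
\end{enumerate}

\appendix
\section*{Roadmap of the appendices}
Appendix~\ref{app:log} builds a class in which one constraint can always be met by
passing around a forbidden point in the plane, whereas two constraints force a costly
approach to that point. Appendix~\ref{app:cube} shows that many constraints force a
Lipschitz function to make many transitions between $0$ and $1$. In both, $\eps$ is
smaller than a suitable absolute constant.

\section{An Instance with a Logarithmic Loss}\label{app:log}

On functions with values in $\{0,1\}$, normalized risks are exactly the maps
$f\mapsto\text{const}+\int\varphi f\,d\M$ with $|\varphi|\le1$. We use two classical facts.
\begin{itemize}[itemsep=1pt]
\item \emph{Lyapunov's theorem} \cite{DWW}. On a nonatomic finite measure space, every
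$[0,1]$-valued function can be replaced by an indicator that has the same integrals
against finitely many given integrable functions.
\item \emph{The Shapley--Folkman lemma} \cite{Starr}. If $S_1,\dots,S_k\subset\R^n$, every
point of $\sum_j\operatorname{conv}S_j$ is a sum of points
$s_j\in\operatorname{conv}S_j$ with $s_j\in S_j$ for all but at most $n$ indices.
\end{itemize}

\subsection{The building block}

Let $\Omega=[0,1]^{\mathbb N}$ carry the product Lebesgue measure, with coordinates
$\omega_0,\omega_1,\dots$, and let $\X_0=\{1,2\}\times\Omega$, the two halves having equal
mass. For $h:\X_0\to[0,1]$ put
\[
u(h)=\Bigl(\int_\Omega h(1,\cdot)-\tfrac12,\ \int_\Omega h(2,\cdot)-\tfrac12\Bigr)\in\R^2 .
\]
We write $|\cdot|$ for the Euclidean norm. For binary $g,h$ and $i=1,2$, let
$\rho_i(g,h)=\int_\Omega|g(i,\cdot)-h(i,\cdot)|$. Fix $\eta\in(0,1/4]$ and define the
\emph{cost}
\[
\chi(h)=\log\frac1{|u(h)|+\eta}\in\bigl[0,\log(1/\eta)\bigr].
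\]

\begin{lemma}[Matching two risks at bounded cost]\label{lem:block}
There is a countable class $\G$ of binary functions on $\X_0$, containing $g_\pm$ with
$u(g_\pm)=\pm(\sqrt\eta/2,0)$, with the following property. For every mixture $\pi$ on
$\G$, all bounded measurable $\varphi_0,\varphi_1$, and every $\delta>0$, some $h\in\G$
satisfies
\[
\int\varphi_jh\le\E_{g\sim\pi}\int\varphi_jg+\delta\quad(j=0,1),\qquad
\chi(h)\le\chi(\pi)+3 .
\]
\end{lemma}

\begin{proof}
We add functions one at a time. Each depends on finitely many coordinates, and we maintain
the invariant
\begin{equation}\label{eq:inv}
\eta\,\rho_i(g,h)\ \ge\ |u(g)|\,|u(h)|-\langle u(g),u(h)\rangle
\qquad\text{for all constructed }g,h\text{ and }i=1,2 .
\end{equation}
Both sides vanish when $g=h$. Start with
$g_+(1,\omega)=\mathbf 1\{\omega_0\le(1+\sqrt\eta)/2\}$,
$g_+(2,\omega)=\mathbf 1\{\omega_0\le1/2\}$ and $g_-=1-g_+$. For this pair,
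\eqref{eq:inv} reads $\eta\ge\eta/2$.

\emph{Step 1: adding a function.} Let $\pi$ be a mixture, with rational weights, of
functions already constructed. Put
\[
\bar p=\E_\pi g,\qquad y=u(\bar p),\qquad\alpha=\E_\pi|u(g)|\ge|y| .
\]
Call $\pi$ \emph{critical} if $\alpha\ge\eta$ and $|y|\le\alpha/20$. If $\pi$ is not
critical, let $p=\bar p$. If it is critical, take $e$ from a fixed countable dense subset
of the unit circle, let $v=\alpha e/10$, and define on $\{i\}\times\Omega$
\[
p=\bar p+s_i\,\bar p(1-\bar p),\qquad s_i=\frac{2v_i}{\rho_i(\pi,\pi)} .
\]
Averaging \eqref{eq:inv} over $\pi\otimes\pi$ gives
$\rho_i(\pi,\pi)\ge(\alpha^2-|y|^2)/\eta\ge\alpha/2$, so $|s_i|\le1/2$. Moreover, the
integral of $\bar p(1-\bar p)(i,\cdot)$ over $\Omega$ is $\rho_i(\pi,\pi)/2$. In the
critical case we therefore have
\begin{equation}\label{eq:crit}
p\ge\tfrac12\bar p,\qquad1-p\ge\tfrac12(1-\bar p),\qquad u(p)=y+v,\qquad
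\tfrac{\alpha}{20}\le|u(p)|\le\tfrac{3\alpha}{20} .
\end{equation}
In either case, add $h=\mathbf 1\{\omega_n\le p\}$, where $\omega_n$ is a coordinate not
used before. Then $u(h)=u(p)$.

\emph{Step 2: the invariant persists.} Let $g$ be an earlier function. Neither $g$ nor
$p$ depends on $\omega_n$, so $\rho_i(g,h)$ is the integral of
$\bigl(g(1-p)+(1-g)p\bigr)(i,\cdot)$. Averaging \eqref{eq:inv} over $\pi$ gives
\[
\eta\,\rho_i(g,\pi)\ge|u(g)|\,\alpha-\langle u(g),y\rangle .
\]
If $\pi$ is not critical, then $\rho_i(g,h)=\rho_i(g,\pi)$ and $u(h)=y$, and
\eqref{eq:inv} follows from $\alpha\ge|y|$. If $\pi$ is critical, \eqref{eq:crit} gives
\[
\eta\,\rho_i(g,h)\ge\tfrac\eta2\rho_i(g,\pi)\ge\tfrac{19}{40}\,\alpha\,|u(g)|
\ge2\,|u(g)|\,|u(h)| ,
\]
which again implies \eqref{eq:inv}.

At each stage there are countably many choices of $(\pi,e)$. By dovetailing, we can
arrange that every choice which ever becomes available is executed infinitely often. Let
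$\G$ be the resulting class.

\emph{Step 3: the matching property.} Suppose first that $\pi$ has rational weights. For
a fixed choice $(\pi,e)$, the differences $h-p$ from its successive executions are bounded
and pairwise orthogonal in $L_2$. Hence $\int\varphi_jh\to\int\varphi_jp$ along these
executions. If $\pi$ is not critical, this limit is $\int\varphi_j\bar p$, as required.

If $\pi$ is critical, then $\int\varphi_j(p-\bar p)=\langle a_j,e\rangle$ for vectors
$a_0,a_1\in\R^2$ that do not depend on $e$. Choose a unit vector orthogonal to $a_0$, with
the sign that makes its inner product with $a_1$ nonpositive. Taking $e$ close to this
vector, and then a late execution, gives both risk inequalities.

If $\alpha\ge\eta$, then $|u(h)|\ge\alpha/20$, whether or not $\pi$ is critical. So in all
cases, including $\alpha<\eta$,
\[
|u(h)|+\eta\ge\frac{\alpha+\eta}{20}+\frac\eta2 .
\]
For a mixture with real weights, apply the above to a close rational approximation, with
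$\delta/2$ in place of $\delta$. The slack $\eta/2$ leaves
$|u(h)|+\eta\ge(\alpha+\eta)/20$. Finally, by Jensen's inequality,
\[
\chi(h)\le\log20+\log\frac1{\alpha+\eta}\le3+\chi(\pi).\qedhere
\]
\end{proof}

\subsection{The instance}

Let $2\le m\le\eps^{-1/3}$, and set
\[
k=\lfloor(m+1)/3\rfloor\ge m/4,\qquad\eta=\eps^{1/4},\qquad\tau=\eps/9 .
\]
Let $\X$ consist of $k$ copies of $\X_0$, each of mass $1/(2k)$, and an interval $J$ of
mass $1/2$. This is a standard nonatomic probability space, so it is isomorphic to
$[0,1]$. Let $\F$ consist of the binary functions $f$ whose restrictions $h_1,\dots,h_k$
to the copies lie in $\G$ and which satisfy
\begin{equation}\label{eq:ledger}
\int_Jf\,d\M\ \ge\ \tau\sum_{j=1}^k\chi(h_j).
\end{equation}
The interval $J$ records the cost in a form that a risk can observe. The right side of
\eqref{eq:ledger} is at most $\tau k\log(1/\eta)\le1/2$, so every tuple in $\G^k$ extends to
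a member of $\F$.

\subsection{One constraint}

Fix a mixture $\pi$ on $\F$, risks $W_0,W_1$, and $\delta>0$. Each copy contributes
additively to the three quantities $W_0$, $W_1$ and $\sum_j\chi(h_j)$. By the
Shapley--Folkman lemma in $\R^3$, the marginals of $\pi$ on the copies can be replaced by
mixtures, all but at most three of them point masses, without changing the three totals.
Apply Lemma~\ref{lem:block} to the exceptional copies. We obtain $h_1,\dots,h_k\in\G$
for which each risk has increased by at most $3\delta$ and the total cost by at most $9$.

On $J$, Lyapunov's theorem replaces $\E_\pi f$ by an indicator with the same integral and
the same contributions to $W_0$ and $W_1$. Inequality \eqref{eq:ledger} holds on average
under $\pi$, so enlarging this indicator on a set of mass at most $9\tau$ restores it.
The resulting $f\in\F$ has $W_i(f)\le W_i(\pi)+9\tau+3\delta$ for $i=0,1$. Hence
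$\gamma_1(\F)\le9\tau=\eps$.

\subsection{Several constraints}

Let $\pi$ give weight $1/2$ to each of two members of $\F$. One equals $g_+$ on every
copy, the other equals $g_-$ on every copy, and both satisfy \eqref{eq:ledger} with
equality. Write $\chi_0=\chi(g_\pm)\le\log(2/\sqrt\eta)$. Let $e_1,e_2,e_3\in\R^2$ be unit
vectors at mutual angles $2\pi/3$, so that $\max_l\langle e_l,u\rangle\ge|u|/2$. Consider
the $3k\le m+1$ risks
\[
W_{jl}(f)=\int_Jf\,d\M+\frac1{4k}\langle e_l,u(h_j)\rangle,\qquad j\le k,\ l\le3 .
\]
They are normalized, because each half of a copy has mass $1/(4k)$. Also
$W_{jl}(\pi)=\tau k\chi_0$. For $f\in\F$, put $U=\max_j|u(h_j)|$. Then
\[
\max_{j,l}\,[W_{jl}(f)-W_{jl}(\pi)]\ \ge\ \tau\sum_j\bigl(\chi(h_j)-\chi_0\bigr)+\frac U{8k}.
\]

If $U\le\eta$, each term of the sum is at least
$\log\frac1{4\sqrt\eta}\ge\frac1{16}\log(1/\eps)$, so the right side is at least
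$k\eps\log(1/\eps)/144$. If $U>\eta$, then, since $k^2\le\eps^{-2/3}$, the right side is at
least
\[
\frac\eta{8k}-\tau k\log\frac1\eta\ \ge\
k\eps\Bigl(\frac{\eps^{-1/12}}8-\log\frac1\eps\Bigr)\ \ge\ k\eps\log\frac1\eps .
\]
Thus $\gamma_m(\F)\ge m\eps\log(1/\eps)/576$, which proves Theorem~\ref{thm:main}(iii).\qed

\section{An Instance Attaining the Cube Root}\label{app:cube}

Let $\Lambda=12/\eps$, and let $\F$ be the class of $\Lambda$-Lipschitz functions
$[0,1]\to[0,1]$.

\subsection{One constraint}

We use the theorem of Stromquist and Woodall \cite{SW}: given $n$ nonatomic probability
measures on $[0,1]$ and $t\in[0,1]$, some union of at most $n$ intervals has measure $t$
under each of them.

Fix $W_0,W_1$ and $\pi$. Minimize $W_0$ over the reweightings of $\pi$ that preserve
$W_1$. This linear program has two equality constraints, so it has an optimal solution
of the form $\sigma=(1-t)\delta_f+t\delta_g$. Put
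$\varphi_i(x)=w_i(g(x),x)-w_i(f(x),x)\in[-1,1]$. Apply the theorem to Lebesgue measure
and to the two measures with densities proportional to $2+\varphi_i$. It gives a union
$A$ of at most three intervals with $\int_A\varphi_i=t\int\varphi_i$ for $i=0,1$. The
splice $h=g\mathbf 1_A+f\mathbf 1_{A^c}$ then has $W_i(h)=W_i(\sigma)\le W_i(\pi)$.

The function $\tilde h(x)=\inf_y\{h(y)+\Lambda|x-y|\}$ belongs to $\F$. It agrees with $h$
at all points farther than $1/\Lambda$ from the at most six endpoints of $A$. Hence
$\rho(\tilde h,h)\le12/\Lambda$, and $\gamma_1(\F)\le\eps$.

\subsection{Many constraints}

Let $m\ge1/\eps$, and set
\[
b=\Bigl\lfloor\min\Bigl\{\frac{\log m}{16},\frac\Lambda{64}\Bigr\}\Bigr\rfloor\ge1,\qquad
k=\bigl\lceil\Lambda^{2/3}b^{1/3}\bigr\rceil,\qquad\text{so that}\quad16b\le k\le\Lambda .
\]
Let $\mathcal A=\{a\in[-\frac12,\frac12]^k:\|a\|_1\ge k/8\}$.

\begin{lemma}[Test signs]\label{lem:signs}
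There are $s^1,\dots,s^m\in\{\pm1\}^k$ such that
$\max_i\langle s^i,a\rangle\ge\sqrt{kb}/256$ for all $a\in\mathcal A$.
\end{lemma}

\begin{proof}
Fix $a\in\mathcal A$ and let $s$ be a uniform sign vector. At least $k/8$ coordinates
satisfy $|a_j|\ge1/16$. Form $b$ disjoint groups of such coordinates, each of size at
least $k/(16b)$. The sum $S$ of $s_ja_j$ over a group is symmetric, with
$\E S^2\ge k/(64^2b)$ and $\E S^4\le3(\E S^2)^2$. The Paley--Zygmund inequality gives
\[
\Pr\Bigl(S\ge\tfrac1{128}\sqrt{k/b}\Bigr)\ge\tfrac3{32}.
\]
The remaining coordinates contribute a nonnegative amount with probability at least
$1/2$. By independence,
\[
\Pr\Bigl(\langle s,a\rangle\ge\tfrac1{128}\sqrt{kb}\Bigr)
\ge\tfrac12\bigl(\tfrac3{32}\bigr)^b\ge e^{-4b}\ge m^{-1/4}.
\]

Divide the cube into $(256k)^k$ subcubes of $\ell_1$-diameter $1/256$, and choose a point
of $\mathcal A$ in each subcube that meets $\mathcal A$. Draw $s^1,\dots,s^m$
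independently. The probability that, at some chosen point, all $m$ inner products are
below $\sqrt{kb}/128$ is at most $(256k)^k\exp(-m^{3/4})$. This is less than $1$, because
$k=O(m^{2/3}\log^{1/3}m)$ and $m\ge1/\eps$ is large. Passing from the chosen points to all
of $\mathcal A$ loses at most $1/256$.
\end{proof}

Divide $[0,1]$ into $k$ equal intervals $I_j$, and put $a_j(f)=k\int_{I_j}(f-\frac12)$.
Consider the risks
\[
W_0(f)=\int\min\{f,1-f\},\qquad W_i(f)=\frac1k\langle s^i,a(f)\rangle\quad(1\le i\le m).
\]
They are normalized once their integrands are extended to $\R$ by clipping the prediction
to $[0,1]$. All of them vanish at the uniform mixture $\pi$ of the constants $0$ and $1$.

Suppose $f\in\F$ has $W_0(f)\le k/(16\Lambda)$. Each $I_j$ has length at least
$1/\Lambda$. If $f$ takes the value $1/2$ in $I_j$, the Lipschitz bound shows that $I_j$
contributes at least $1/(8\Lambda)$ to $W_0(f)$. This can happen for at most $k/2$
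intervals. On each of the others $f-\frac12$ has constant sign, so
$|a_j(f)|=\frac12-k\int_{I_j}\min\{f,1-f\}$. Hence
\[
\|a(f)\|_1\ge k/4-kW_0(f)\ge k/8 ,
\]
and Lemma~\ref{lem:signs} applies to $a(f)$. We conclude that every $f\in\F$ satisfies
\begin{equation}\label{eq:cube}
\max_{0\le i\le m}W_i(f)\ \ge\
\min\Bigl\{\frac k{16\Lambda},\ \frac1{256}\sqrt{\frac bk}\Bigr\}\ \ge\
\gamma\triangleq c\min\{1,(\eps\log m)^{1/3}\},
\end{equation}
since both terms in the middle have order $(b/\Lambda)^{1/3}$. This proves
Theorem~\ref{thm:main}(iv).\qed

\begin{remark}[The growth condition in Corollary~\ref{cor:growth} is sharp]\label{rem:margin}
Minimize $W_0$ subject to $W_i\le\gamma/2$ for $1\le i\le m$. The constant function $1/2$
is strictly feasible with margin $\gamma/2$. We have $D^\star\le W_0(\pi)=0$, while
$P^\star\ge\gamma$ by \eqref{eq:cube}. If $\eps\to0$ with $\eps\log m$ bounded away from
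zero, then both the margin and the duality gap stay bounded away from zero.
\end{remark}

\end{document}
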